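# The price of a varying bandwidth

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $W$ be the Gaussian white noise on $\mathbb R^d$. An unknown function $f\in\mathbb L_2(\mathbb R^d)$ is observed through
$$X_n(v)=\int fv+n^{-1/2}\int v\,\mathrm dW,\qquad v\in\mathbb L_2(\mathbb R^d).$$
The following conventions are used throughout:

- $\mu$ is the Lebesgue measure, $D=(-1/2,1/2)^d$, and $\|\cdot\|_p$ is the norm of $\mathbb L_p(D)$;
- $K(x)=\prod_i\mathcal K(x_i)$, where $\mathcal K$ is Lipschitz, vanishes outside $[-1,1]$, and $\int\mathcal K=1$;
- $p,q\in[1,\infty)$ are fixed, and the positive constants $c,C$, as well as those hidden in $\asymp$, depend only on $\mathcal K,d,p,q$.

The risk of an estimator $\tilde f$ is $\mathcal R_n[\tilde f;f]=\big(\mathbb E_f\|\tilde f-f\|_p^q\big)^{1/q}$.

### *1.1. Kernel estimators with varying bandwidth.*

For $s\in\mathbb N^d$, $\mathbb N=\{0,1,\dots\}$, put $h_s=(e^{-s_1},\dots,e^{-s_d})$, $|s|=\sum s_i$, $V_s=e^{-|s|}$ and $K_s=V_s^{-1}K(\cdot/h_s)$. Write
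$$\hat f_s(x)=X_n\big(K_s(\cdot-x)\big)=\Lambda_s(x)+n^{-1/2}\xi_s(x),\qquad \Lambda_s=\mathbb E_f\hat f_s .$$
Let $\mathfrak H$ be the set of all Borel maps $\mathfrak h:D\to\{h_s\}$ with finitely many values. Put $\Upsilon_s=\{\mathfrak h=h_s\}$ and $\mu_s=\mu(\Upsilon_s)$. The function $\hat f_{\mathfrak h}$ equals $\hat f_s$ on $\Upsilon_s$, and other symbols indexed by $\mathfrak h$ are understood in the same way.

This family is studied by Lepski in [11, Sections 4.2 and 5]. His oracle inequality involves the bias functional
$$\mathcal B(f,\mathfrak h)=\|\Lambda_{\mathfrak h}-f\|_p+2\sup_{\eta\in\mathfrak H}\|\Lambda_{\mathfrak h\vee\eta}-\Lambda_\eta\|_p$$
and an *upper function* of some level $\alpha$, that is, a non-random $\Phi$ with $\mathbb E\sup_{\mathfrak h}[\|\xi_{\mathfrak h}\|_p-\Phi(\mathfrak h)]_+^q\le\alpha^q$.

### *1.2. Two problems.*

For one fixed $\mathfrak h$, the size of $\|\xi_{\mathfrak h}\|_p$ is $\|V_{\mathfrak h}^{-1/2}\|_p$. The upper function in [11] uses the stronger norms $\|V_{\mathfrak h}^{-1/2}\|_{rp/(r-p)}$, $r>p$, and requires, among other things,
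$$\sum_s\mu_s^\tau\le L\quad\text{for given }\tau\in(0,1),\ L>0.\tag{1.1}$$
We ask how much of this loss is real.

*PROBLEM 1: What is the least upper function on the whole of $\mathfrak H$?*

Among functionals of $(\mu_s)$ the answer, up to a constant factor, is the weighted entropy
$$\Psi(\mathfrak h)=\Big(\sum_s\mu_sV_s^{-p/2}\ln^{p/2}\frac e{\mu_s\vee V_s}\Big)^{1/p}.$$
It holds in every dimension (Theorems 1 and 2).

A lower bound for upper functions limits only one method. To ask the same question about all estimators, introduce the risk of the ideal bandwidth and the price of not knowing it:
$$\mathcal O_n(f)=\inf_{\mathfrak h\in\mathfrak H}\Big\{\mathcal B(f,\mathfrak h)+n^{-1/2}\|V_{\mathfrak h}^{-1/2}\|_p\Big\},\qquad \Pi_n=\inf_{\tilde f}\sup_{f\in\mathbb F}\frac{\mathcal R_n[\tilde f;f]}{\mathcal O_n(f)} .$$
Here $\mathbb F$ consists of all Borel functions with $|f|\le1$ that vanish outside $[-1/4,1/4]^d$. No smoothness is assumed.

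*PROBLEM 2: What is the order of $\Pi_n$?*

The classical upper bound is $\sqrt{\ln n}$. Theorem 3 solves the problem for $d=1$ and shows that this bound is not sharp for any $p\ge2$. For the Epanechnikov kernel, for instance:

| Loss | $1\le p<2$ | $p=2$ | $2<p\le5$ | $p\ge5$ |
|---|---|---|---|---|
| Order of $\Pi_n$ | $\sqrt{\ln n}$ | $\sqrt{\ln n/\ln\ln n}$ | $(\ln n)^{(p+1)/(3p)}$ | $(\ln n)^{2/5}$ |

### *1.3. Earlier work.*

- The upper function of [11] comes from [9] and was applied in [8]. The paper [9] also treats unrestricted families, with an extra factor $\sqrt{|\ln(\alpha V_{\mathfrak h})|}$, and scalar bandwidths for $p\le2$.
- Ideal spatial adaptation was formulated by Donoho and Johnstone [4]. For their wavelet oracle and $p=2$, the factor $\sqrt{\ln n}$ cannot be improved.
- Pointwise bandwidth selectors mimic the ideal bandwidth within $\sqrt{\ln n}$, see [12], [5], [6]. At a fixed point some logarithmic loss is necessary [7].
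- For the impossibility of mimicking the exact error of variable kernel density estimates, see [3]. As in [11] and [12], we use a bias functional that does not reward accidental cancellation.
- The functional $\Psi$ is a kernel counterpart of the penalties $m\ln(N/m)$ of [2], [1].

We are not aware of an earlier solution of either problem.

## 2. The least upper function.

### *2.1. Upper bound.*

Let $\xi_s^*=\max_{t\le s}|\xi_t|$, the order being coordinatewise. For $z\ge0$ set
$$\Psi_z(\mathfrak h)=\bigg(\sum_s\mu_sV_s^{-p/2}\Big[\ln\frac e{\mu_s\vee V_s}+z\Big(\frac{V_s}{\mu_s\vee V_s}\Big)^{\frac2{p+2}}\Big]^{p/2}\bigg)^{1/p},$$
so that $\Psi_0=\Psi\ge1$.

Let $\mathfrak H_0$ be the countable set of bandwidths that are constant on the cells of some dyadic grid. Any $\mathfrak h\in\mathfrak H$ can be approximated in measure by elements of $\mathfrak H_0$ with values in its range. Hence the supremum below is measurable.

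**Theorem 1.** *There is $C_*=C_*(\mathcal K,d,p,q)$ such that for all $z\ge0$*
$$\mathbb E\sup_{\mathfrak h\in\mathfrak H}\big[\|\xi^*_{\mathfrak h}\|_p-C_*\Psi_z(\mathfrak h)\big]_+^q\le e^{-z}.$$

*Proof.* 1) Put $r=p+2$, $Z_s=V_s^{1/2}\xi_s^*$, $Y_{s,|s|}=\sup_DZ_s$ and
$$Y_{s,j}=\sup_{A\subset D,\ \mu(A)\ge e^{-j}}\Big(\frac1{\mu(A)}\int_AZ_s^r\Big)^{1/r},\qquad 0\le j<|s|.$$
We have $Z_s\le\sum_{t\le s}e^{-|s-t|/2}|V_t^{1/2}\xi_t|$. The coefficients have bounded sum, and each $V_t^{1/2}\xi_t(x)$ is centered normal with variance $\int K^2$.

Hölder's inequality gives $Y_{s,j}\le e\|Z_s\|_{r+j}$ for $j<|s|$. Since $K$ is Lipschitz, Dudley's entropy bound gives $\mathbb E\sup_D|V_t^{1/2}\xi_t|\le C\sqrt{1+|t|}$. Hence
$$\mathbb EY_{s,j}\le C\sqrt{1+j},\qquad 0\le j\le|s|.$$

2) Shift the noise by a function of unit $\mathbb L_2$-norm. By Young's inequality, $\xi_t$ changes by at most $CV_t^{1/r-1/2}$ in $\mathbb L_r$, and by at most $CV_t^{-1/2}$ uniformly. Summing over $t\le s$, we see that $Y_{s,j}$ is a Lipschitz function of the noise with constant $L_{s,j}=Ce^{-(|s|-j)/r}$. Put
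$$T_{s,j}=\mathbb EY_{s,j}+L_{s,j}\sqrt{2z+2q(|s|+a)},\qquad \zeta=\sum_s\sum_{j\le|s|}V_s^{-1/2}[Y_{s,j}-T_{s,j}]_+ .$$
Gaussian concentration yields $\mathbb E[Y_{s,j}-T_{s,j}]_+^q\le Ce^{-z-q(|s|+a)}$. By Minkowski's inequality, $\mathbb E\zeta^q\le e^{-z}$ if the constant $a$ is large enough. Writing $|s|=j+(|s|-j)$, we also get
$$T_{s,j}\le C\big(\sqrt{1+j}+\sqrt z\,e^{-(|s|-j)/r}\big).\tag{2.1}$$

3) Given $\mathfrak h$, let $j(s)=|s|\wedge\lceil\ln(1/\mu_s)\rceil$. Then $\int_{\Upsilon_s}Z_s^p\le\mu_sY^p_{s,j(s)}$, and therefore
$$\|\xi^*_{\mathfrak h}\|_p\le\Big(\sum_s\mu_sV_s^{-p/2}T_{s,j(s)}^p\Big)^{1/p}+\zeta .$$
By (2.1) the first term is at most $C_*\Psi_z(\mathfrak h)$. ∎

### *2.2. Lower bound.*

Write $\eta\sim\mathfrak h$ if the two bandwidths have the same numbers $(\mu_s)$.

**Theorem 2.** *For every $\mathfrak h\in\mathfrak H$*
$$\mathbb E\sup_{\eta\sim\mathfrak h}\|\xi_\eta\|_p\asymp\Psi(\mathfrak h).$$
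*In particular, any upper function $\Phi$ of level $\alpha$ that depends only on $(\mu_s)$ satisfies $\Phi\ge c\Psi-\alpha$.*

*Proof.* Call the supremum $U$. The upper bound follows from Theorem 1. Since $U$ is a seminorm of a Gaussian vector, its moments are equivalent, and it remains to show that $\mathbb EU^p\ge c\Psi^p(\mathfrak h)$.

1) Let $H$ be the Haar function and $H_{j,i}=2^{j/2}H(2^j\cdot-i)$. For $s\in\mathbb N$ put $j=\lceil s/\ln2\rceil+4$ and $a=e^s2^{-j}\in[1/32,1/16]$. The map $s\mapsto j$ is injective, and
$$\int e^s\mathcal K\big(e^s(y-x)\big)H_{j,i}(y)\,\mathrm dy=\sqrt{ae^s}\,F_a(2^jx-i),\qquad F_a(y)=\int\mathcal K\big(a(v-y)\big)H(v)\,\mathrm dv .$$
The function $F_a$ is nonzero, being a convolution of nonzero compactly supported functions. By compactness in $a$ and the Lipschitz property, $|F_a|\ge c$ on an interval of length $c\le 1$.

Taking tensor products, we obtain an orthonormal system $\{\psi_{s,i}:s\in\mathbb N^d,\ i\le N_s\}$ with $N_s\ge8^d/V_s$. We also obtain boxes $R_{s,i}\subset D$ of measure $c_1/N_s$, $c_1\le1$, disjoint for each fixed $s$, such that
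$$|\langle K_s(\cdot-x),\psi_{s,i}\rangle|\ge cV_s^{-1/2},\qquad x\in R_{s,i}.$$
Note that $\sum_sN_s^{-1}\le1/4$. The variables $\zeta_{s,i}=\int\psi_{s,i}\,\mathrm dW$ are independent standard normal.

2) For $s$ with $\mu_s>0$ put $l_s=\lceil\mu_sN_s/4\rceil$, and shrink each $R_{s,i}$ to measure $c_1\mu_s/(4l_s)$. Let $A_s$ be the union of the $l_s$ boxes with the largest $|\zeta_{s,i}|$. The sets $A_s$ are independent, and for every $x$
$$\sum_s\mathbb P(x\in A_s)\le\sum_sl_s/N_s\le1/2.\tag{2.2}$$
The sets $A'_s=A_s\setminus\bigcup_{t\ne s}A_t$ are disjoint and $\mu(A_s')\le\mu_s$. They can be enlarged to the level sets of some $\eta\sim\mathfrak h$, so $U^p\ge\sum_s\int_{A'_s}|\xi_s|^p$.

3) Let $\mathcal G$ be generated by all the $|\zeta_{t,i}|$. It determines the sets $A_s'$. For $x\in R_{s,i}$,
$$\mathbb E\big(|\xi_s(x)|^p\mid\mathcal G\big)\ge\big|\mathbb E\big(\xi_s(x)\operatorname{sign}\zeta_{s,i}\mid\mathcal G\big)\big|^p\ge cV_s^{-p/2}|\zeta_{s,i}|^p .$$
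The sum of the $l_s$ largest values of $|\zeta_{s,i}|^p$ dominates the sum of the maxima over $l_s$ disjoint groups of size $\lfloor N_s/l_s\rfloor\ge(\mu_s\vee V_s)^{-1}$. Together with (2.2) and independence, this gives
$$\mathbb E\int_{A'_s}|\xi_s|^p\ge c\,\mu_sV_s^{-p/2}\ln^{p/2}\frac e{\mu_s\vee V_s}.$$
Summation over $s$ completes the proof. ∎

We add three comments.

1) Theorem 1 contains the bound of [11, Section 5], up to constants. There the bandwidths do not exceed $e^{-\sqrt{|\ln\alpha|}}$. For $z=q|\ln\alpha|$ we then have $z\le q\ln^2V_s$, so the bracket in $\Psi_z$ is at most $C\ln^2(e/\mu_s)$. Under (1.1), Hölder's inequality gives $\Psi_z(\mathfrak h)\le C(r,\tau,L)\|V_{\mathfrak h}^{-1/2}\|_{rp/(r-p)}$.

2) For scalar bandwidths (1.1) is superfluous for every $p$. If $r>p$ and $Q=\|V_{\mathfrak h}^{-1/2}\|_r$, then $\mu_s\le1\wedge(Q^2V_s)^{r/2}$, and summing geometric series gives $\Psi\le C(r)Q$. The value $r=p$ is impossible: take $\mathfrak h=h_s$ on a set of measure $V_s^{1/4}$ and $\mathfrak h=h_0$ elsewhere.

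3) For $d\ge2$ no norm of $V_{\mathfrak h}^{-1/2}$ is an upper function on $\mathfrak H$. Indeed, if $(\mu_s)$ is uniform on $\{|s|=m\}$, $m\ge2$, then $V_{\mathfrak h}\equiv e^{-m}$, whereas $\Psi(\mathfrak h)\asymp e^{m/2}\sqrt{\ln m}$.

### *2.3. Selection rule and oracle inequality.*

Put $\Psi^{(n)}=C_*n^{-1/2}\Psi$ and $\varepsilon=n^{-1/2}$. Let $\hat{\mathfrak h}$ minimize over $\mathfrak H_0$, up to $\varepsilon$, the criterion
$$\sup_{\eta\in\mathfrak H_0}\big[\|\hat f_\eta-\hat f_{\mathfrak h\vee\eta}\|_p-2\Psi^{(n)}(\eta)\big]_++2\Psi^{(n)}(\mathfrak h).$$

**Corollary 1.** *For every bounded $f\in\mathbb L_2(\mathbb R^d)$ and $n\ge1$*
$$\mathcal R_n[\hat f_{\hat{\mathfrak h}};f]\le\inf_{\mathfrak h\in\mathfrak H}\big\{\mathcal B(f,\mathfrak h)+Cn^{-1/2}\Psi(\mathfrak h)\big\}.$$

*Proof.* For this family, the theorem of [10], see [11, Section 3.2], bounds the risk by $\inf_{\mathfrak H_0}\{\mathcal B+5\Psi^{(n)}\}+6\varepsilon$, provided that
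$$\mathbb E\sup_{\mathfrak h,\eta\in\mathfrak H_0}\big[n^{-1/2}\|\xi_{\mathfrak h\vee\eta}\|_p-\Psi^{(n)}(\mathfrak h)\wedge\Psi^{(n)}(\eta)\big]_+^q\le\varepsilon^q .$$
As $|\xi_{\mathfrak h\vee\eta}|\le\xi^*_{\mathfrak h}\wedge\xi^*_\eta$, this follows from Theorem 1 with $z=0$. The remainder is absorbed because $\Psi\ge1$. For bounded $f$, approximation in measure extends the infimum to $\mathfrak H$. ∎

## 3. Price to pay for the ideal bandwidth.

### *3.1. Assumptions and result.*

From now on $d=1$ and $n$ is large enough. Let $k$ be the *order* of the kernel, the least $j\ge1$ with $\int y^j\mathcal K(y)\,\mathrm dy\ne0$. It is finite because $\mathcal K$ has compact support. We assume $k\ge2$, which holds for every symmetric kernel. Put
$$\pi_n=\begin{cases}\sqrt{\ln n},&1\le p<2,\\[2pt] \sqrt{\ln n/\ln\ln n},&p=2,\\[2pt] (\ln n)^{\frac{k-1+1/p}{2k-1}},&2<p\le2k+1,\\[2pt] (\ln n)^{\frac k{2k+1}},&p\ge2k+1.\end{cases}$$

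**Theorem 3.** *We have $\Pi_n\le C\pi_n$, and for $p\ne2$ this bound is attained by the estimator of Corollary 1. Conversely, $\Pi_n\ge c\pi_n$ if $p\ge2$, and also if $p<2$ and $\mathcal K$ is piecewise polynomial.*

The two exponents for $p>2$ are the sparse and dense exponents of the Sobolev class $W_1^k$. The minimax rate on that class is governed by the smaller of them, while the price is governed by the larger.

We do not determine $\Pi_n$ for $d\ge2$, nor for $p<2$ with kernels that are not piecewise polynomial.

### *3.2. The ideal bandwidth.*

Fix $f\in\mathbb F$ and write $B(x,u)=[x-u,x+u]$. Put
$$g=\sqrt nf,\qquad g_s=\sqrt n\Lambda_s,\qquad\Delta_s=\sup_{t\ge s}|g_t-g|.$$
Choosing $\eta$ pointwise in the definition of $\mathcal B$ shows that
$$\|\Delta_{\mathfrak h}\|_p\le\sqrt n\,\mathcal B(f,\mathfrak h)\le5\|\Delta_{\mathfrak h}\|_p.\tag{3.1}$$
For $x\in\mathbb R$ and $s\ge2$ define
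$$\sigma(x)=\min\{t\ge2:\Delta_t(x)\le e^{t/2}\},\qquad E_s=\{\sigma>s\},\qquad M=\int_De^{p\sigma/2}.$$
Then $\sigma=2$ outside $D$, and everywhere $\sigma\le S:=\lceil\ln n+2\ln(1+\int|\mathcal K|)\rceil$.

For every $s\ge0$ we have $\Delta_s+e^{s/2}\ge e^{\sigma/2-1}$. This is clear if $s\ge\sigma$ or $\sigma=2$, and otherwise $\Delta_s\ge\Delta_{\sigma-1}>e^{(\sigma-1)/2}$. Combining this with (3.1), and taking $\mathfrak h=e^{-\sigma}$ for the opposite inequality, we get
$$\mathcal O_n(f)\asymp n^{-1/2}M^{1/p}.\tag{3.2}$$

### *3.3. Two inverse inequalities.*

A kernel of finite order cannot have a large bias at one scale and negligible bias at all finer scales nearby. We need a version of this fact that tolerates arbitrary exceptional sets $E_s$.

Call $\varphi$ a *test function at* $(x,s)$ if it vanishes outside $B(x,e^{-s})$, has a Lipschitz $k$-th derivative, and $|\varphi^{(j)}|\le e^{sj}$ almost everywhere for $0\le j\le k+1$. Put
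$$a_s(x)=e^{-s(k-1)}\sup_\varphi\Big|\int g\varphi^{(k)}\Big|.$$
The function $K_0-K_1$ is Lipschitz and orthogonal to polynomials of degree less than $k$. It is therefore the $k$-th derivative of a multiple of a test function at $(0,0)$. By scaling, $|g_s-g_{s+1}|\le Ca_s$, whence
$$\Delta_s(x)\le e^{\sigma(x)/2}+C\sum_{s\le r<\sigma(x)}a_r(x).\tag{3.3}$$

**Lemma 1.** *For all $x$ and $s$ we have $a_s(x)\le Ce^s\int_{B(x,3e^{-s})}\Delta_{s+1}$.*

*Proof.* We use a local reproducing formula of the kind due to Rychkov [14]. For a function $F$ write $F_t=e^tF(e^t\cdot)$ and $\check F=F(-\,\cdot)$.

The measure $\check{\mathcal K}-\delta_0$ is the $k$-th derivative of a bounded function $P$ supported in $[-1,1]$. Moreover $\int P\ne0$, because the order is exactly $k$. Solving a triangular system for the moments, choose a bounded $Q$ supported in $[-1,1]$ such that $G=P*Q$ has integral one and vanishing moments of orders $1,\dots,k$. In the sense of distributions,
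$$G_t*g^{(k)}=e^{tk}\,Q_t*(g_t-g).$$
Denote the integral in the lemma by $I$. It follows that
$$\int_{B(x,2e^{-s})}|G_t*g^{(k)}|\le Ce^{tk}I,\qquad t>s.$$
Telescoping $G_t*G_t$ gives, for a test function $\varphi$ at $(x,s)$,
$$\langle g^{(k)},\varphi\rangle=\langle G_{s+1}*g^{(k)},\check G_{s+1}*\varphi\rangle+\sum_{t>s}\big\langle(G_{t+1}+G_t)*g^{(k)},(\check G_{t+1}-\check G_t)*\varphi\big\rangle .$$
The second arguments vanish outside $B(x,2e^{-s})$. The first of them is bounded by $C$, and by Taylor's formula the others are bounded by $Ce^{-(t-s)(k+1)}$. Thus $|\int g\varphi^{(k)}|\le Ce^{sk}I$. ∎

**Lemma 2.** *For $s\ge2$ put $w_j(x,s)=\sum_{s<r\le s+j}e^r\mu\big(E_r\cap B(x,5e^{-s})\big)$. There is a constant $C_0$ such that*
$$a_s(x)\le C_0e^{s/2}\sum_{j\ge0}\exp\{-j/2+C_0w_j(x,s)\}.$$

*Proof.* By (3.3), for $t\ge2$,
$$\Delta_{t+1}\le Ce^{t/2}+C\sum_{r>t}\mathbf 1_{E_r}\,(e^{r/2}+a_r).$$
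For $t\ge s$ set
$$J_t=B\big(x,5(e^{-s}-e^{-t})\big),\qquad y_t=e^{-t/2}+e^{-t}\sup_{J_t}a_t,\qquad b_t=e^t\mu\big(E_t\cap B(x,5e^{-s})\big).$$
The $3e^{-t}$-neighborhood of $J_t$ lies in $J_r$ for every $r>t$. Hence Lemma 1 yields
$$y_t\le C_0e^{-t/2}+C_0\sum_{r>t}b_ry_r .$$
Iterate this inequality. The process stops because $b_r=0$ for $r\ge S$, and it gives
$$y_s\le C_0\sum_{t\ge s}e^{-t/2}\prod_{s<r\le t}(1+C_0b_r).$$
It remains to use $1+v\le e^v$. ∎

## 4. Proof of the upper bounds in Theorem 3.

We shall use the inequality
$$\Psi^p(e^{-\nu})\le\int_D(1+\nu)^{p/2}e^{p\nu/2},\tag{4.1}$$
valid for every bandwidth $e^{-\nu(\cdot)}\in\mathfrak H$. For $\nu=\sigma$, Corollary 1 with (3.1) and (3.2) gives $\Pi_n\le C\sqrt{\ln n}$. This settles the case $p<2$.

### *4.1. The case $p>2$.*

Put $A=\sqrt{\ln n}$ and $\varkappa=\frac{p-2}{2k-1}\wedge\frac p{2k+1}$, so that $\pi_n^p=A^{p-\varkappa}$. By Corollary 1, (3.1) and (3.2), it suffices to find $\mathfrak h\in\mathfrak H$ with
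$$\|\Delta_{\mathfrak h}\|_p^p+\Psi^p(\mathfrak h)\le CA^{p-\varkappa}M.\tag{4.2}$$

1) We first regularize the ideal bandwidth. Define $\rho(x)$ by $\int_{B(x,15\rho(x))}e^\sigma=1$. This function is $1/15$-Lipschitz, and $e^{-S}\le30\rho\le e^{-2}$. On $[-1,1]$ the function $1/\rho$ is at most $30$ times the Hardy–Littlewood maximal function of $e^\sigma\mathbf 1_{[-2,2]}$. Since $p/2>1$, the measure $\lambda(\mathrm dy)=\rho^{-p/2}\mathbf 1_{[-1,1]}\,\mathrm dy$ satisfies
$$\lambda(\mathbb R)\le CM .$$
If $e^{-s}\le3\rho(x)$, then $w_j(x,s)\le1$ for all $j$. By Lemma 2,
$$a_s(x)\le Ce^{s/2}\quad\text{whenever }e^{-s}\le3\rho(x).\tag{4.3}$$

2) Choose points $x_i$, $i\in\mathbb Z$, with $x_{i+1}=x_i+\rho_i/2$, where $\rho_i=\rho(x_i)$. The intervals $I_i=B(x_i,\rho_i)$ have bounded overlap, and $\rho\asymp\rho_i$ on $I_i$. They carry a smooth partition of unity $(\chi_i)$ with $|\chi_i^{(j)}|\le C\rho_i^{-j}$ for $j\le k+1$.

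For $x\in D$, $s\ge2$ and $u=e^{-s}$ put
$$\Sigma_s(x)=\sum_{i:\ I_i\subset B(x,2u)}(u/\rho_i)^{k-1/2}.$$
We claim that $a_s\le Ce^{s/2}(1+\Sigma_s)$. By (4.3) we may assume $u>3\rho(x)$. Then every $I_i$ meeting $B(x,u)$ has $\rho_i\le u/2$ and lies in $B(x,2u)$.

Choose $s_i$ with $\rho_i\le e^{-s_i}\le3\rho_i$. If $\varphi$ is a test function at $(x,s)$, then $c\varphi\chi_i$ is one at $(x_i,s_i)$. So (4.3) gives $|\int g(\varphi\chi_i)^{(k)}|\le C\rho_i^{1/2-k}$, and summation over $i$ proves the claim.

For $r\ge s$ we have $e^{r/2}\Sigma_r\le e^{-(r-s)(k-1)}e^{s/2}\Sigma_s$. As $k\ge2$, inequality (3.3) now gives
$$\Delta_s\le Ce^{\sigma/2}+Ce^{s/2}\Sigma_s.\tag{4.4}$$

3) Put $v_i=u/\rho_i$. With the same range of summation,
$$\Sigma_s^\varkappa(x)\le C\sum_iv_i^{p/2-1}\le Cu^{p/2-1}\lambda\big(B(x,2u)\big).\tag{4.5}$$
For $p\le2k+1$ the first inequality is the subadditivity of $v\mapsto v^\varkappa$. For $p>2k+1$ it is Jensen's inequality for the numbers $v_i^{k+1/2}$ with weights $1/v_i$, whose sum is bounded. The second inequality follows from bounded overlap.

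4) Let $\nu(x)=\min\{s\ge2:\Sigma_s(x)\le A\}$. Then $\nu\le S+5$, because $\Sigma_{S+5}=0$. We show that
$$\int_{D\cap\{\nu>2\}}e^{p\nu/2}\le CA^{-\varkappa}M.\tag{4.6}$$
Let $\lambda'=C'A^{-\varkappa}\lambda$ with $C'$ large. If $\nu(x)>2$ and $u=e^{1-\nu(x)}$, then (4.5) gives $\lambda'(B(x,2u))\ge6u^{1-p/2}$.

Cut $[-1,\infty)$ from left to right into finitely many intervals $J_l$ with $\lambda'(J_l)=|J_l|^{1-p/2}$, followed by a half-line of zero mass. The interval $B(x,2u)$ meets at most five $J_l$ longer than $u$, and each of these has mass less than $u^{1-p/2}$. So it also meets some $J_l$ with $|J_l|\le u$. Consequently
$$u^{-p/2}\le C\sum_l\big(|J_l|+\operatorname{dist}(x,J_l)\big)^{-p/2}.$$
Since $p>2$, the integral of the right side is at most $C\sum_l|J_l|^{1-p/2}=C\lambda'(\mathbb R)$. This proves (4.6).

5) Take $\mathfrak h=e^{-\nu}$. By (4.1) and (4.6), $\Psi^p(\mathfrak h)\le C+CA^{p-\varkappa}M$. For the bias use (4.4). On $\{\nu>2\}$ we have $\Sigma_\nu\le A$, and (4.6) applies. On $\{\nu=2\}$, (4.5) gives $\Sigma_2^p\le A^{p-\varkappa}\Sigma_2^\varkappa\le CA^{p-\varkappa}M$. Since $M\ge1$, (4.2) follows. ∎

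### *4.2. The case $p=2$.*

We show that the large values of $a_s(x)$ come in groups extending over at least $c\ln\ln n$ scales. The cost $\ln n$ of a location is then paid once per group.

1) Put $T=(\ln n)^{1/4}$. Call a pair $(x,s)$, with $x\in D$ and $2\le s\le S$, *significant* if $a_s(x)>Te^{s/2}$.

For such a pair there is $j$ with $4C_0w_j(x,s)\ge j+\ln T$. Otherwise Lemma 2 would give $a_s(x)\le5C_0T^{1/4}e^{s/2}$. We may take $j\le S$, because $w_j$ is constant for $j\ge S$. Rounding $j+\ln T$ up to a power of two, we obtain $m\in[\ln T,4S]$ with
$$w_m(x,s)\ge m/(8C_0).$$
Assign to the pair the type $(m,l)$, where $l=\lfloor s/m\rfloor$.

2) Let $\lambda_{m,l}$ be the measure with density $\sum e^r\mathbf 1_{E_r}$, the sum being over $r\ge2$ with $lm<r<(l+2)m$. Then $\sum_l\lambda_{m,l}(\mathbb R)\le2M$. For a pair of type $(m,l)$, the interval $B(x,5e^{-s})$ has $\lambda_{m,l}$-mass at least $m/(8C_0)$.

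Among the intervals of one type, repeatedly choose a shortest one that is disjoint from those already chosen. At most $8C_0\lambda_{m,l}(\mathbb R)/m$ are chosen. Every interval of this type meets a chosen one that is no longer than itself.

Round the chosen centers to the grid $e^{-S}\mathbb Z\cap D$. Every significant pair then belongs to one of the corresponding *cones*
$$\Gamma(z,m,l)=\{(x,s):\ lm\le s<(l+1)m,\ s\le S,\ |x-z|\le11e^{-s}\}.$$
For each $m$ at most $CM/m$ cones are used. Summing over the powers of two, the resulting collection $\mathcal C_f$ satisfies
$$|\mathcal C_f|\le\frac{CM}{\ln\ln n},\qquad\sum_{\Gamma\in\mathcal C_f}m(\Gamma)\le CM\ln\ln n.\tag{4.7}$$

3) The list of all possible cones does not depend on $f$ and has at most $n^2$ elements. For a collection $\mathcal C$ of cones, let $\nu_{\mathcal C}(x)$ be the least integer $\nu\ge2$ exceeding every $s$ with $(x,s)\in\bigcup\mathcal C$.

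A cone contributes at most $Cm$ to $\int e^{\nu_{\mathcal C}}$. For $\nu=\nu_{\mathcal C_f}$, no pair $(x,r)$ with $r\ge\nu(x)$ is significant. Hence (4.7) and (3.3) give
$$\int_De^\nu\le CM\ln\ln n,\qquad\int_D\Delta_\nu^2\le CT^2M.\tag{4.8}$$

4) We select $\mathcal C$ by sample splitting and penalized least squares, as in [13], [2]. Adding and subtracting an independent noise produces two independent observations $X',X''$ with noise level $\epsilon=\sqrt{2/n}$.

Let $\tilde f_{\mathcal C}$ be the kernel estimator with bandwidth $e^{-\nu_{\mathcal C}}$ built from $X'$, extended by zero outside $D$. Put $L_{\mathcal C}=3|\mathcal C|\ln n$, so that $\sum_{\mathcal C}e^{-L_{\mathcal C}}\le e$. Let $\hat{\mathcal C}$ minimize
$$\|\tilde f_{\mathcal C}\|_2^2-2X''(\tilde f_{\mathcal C})+8\epsilon^2L_{\mathcal C}.$$
Given $X'$, let $Z_{\mathcal C}$ be the standardized noise of $X''$ in the direction $\tilde f_{\mathcal C}-\tilde f_{\mathcal C_f}$. The variable $\zeta=\max_{\mathcal C}[(Z_{\mathcal C})_+^2/2-L_{\mathcal C}]_+$ satisfies $\mathbb P(\zeta>t)\le e^{1-t}$. Comparing the criterion at $\hat{\mathcal C}$ and $\mathcal C_f$, and using $2\epsilon Zv\le v^2/4+4\epsilon^2Z_+^2$ for $v\ge0$, we get
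$$\|\tilde f_{\hat{\mathcal C}}-f\|_2^2\le3\|\tilde f_{\mathcal C_f}-f\|_2^2+16\epsilon^2(L_{\mathcal C_f}+\zeta).$$
By (4.7) and (4.8),
$$\mathcal R_n^2[\tilde f_{\hat{\mathcal C}};f]\le\frac{CM}n\Big(\sqrt{\ln n}+\ln\ln n+\frac{\ln n}{\ln\ln n}\Big).$$
Averaging over the auxiliary noise removes the randomization without increasing the risk. Now (3.2) completes the proof. ∎

## 5. Proof of the lower bounds in Theorem 3.

### *5.1. A family of spikes.*

Let $\phi$ be bounded and supported in $[0,1]$, with $\int\phi^2=1$. It is chosen below and depends only on $\mathcal K$ and $p$. Put
$$\delta=n^{-1/2},\qquad m=\lceil\delta^{p/2-1}\rceil,\qquad N=\lfloor(2m\delta)^{-1}\rfloor,\qquad A=\tfrac12\sqrt{\ln N}.$$
Then $A\asymp\sqrt{\ln n}$, and $m=1$ for $p\ge2$.

Place in $[-1/4,1/4]$ a total of $m$ groups, each of $N$ consecutive cells $[z,z+\delta]$. Consider the functions $f=g/\sqrt n$, where $g$ consists of one spike $A\delta^{-1/2}\phi((\cdot-z)/\delta)$ in each group. They belong to $\mathbb F$ for large $n$.

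Choose the positions independently and uniformly. Given $\tilde f$, decode the position in each group by minimum $\mathbb L_p$-distance on that group. Moving one spike corresponds to a Kullback divergence $A^2$, so by Fano's inequality each decoding fails with probability at least $1/2$.

If $Y\in[0,1]$ is the proportion of failures, then $\|\tilde f-f\|_p\ge cn^{-1/2}A(Ym\delta^{1-p/2})^{1/p}$. Since $Y^{1/p}\ge Y$, some $f$ in the family satisfies
$$\mathcal R_n[\tilde f;f]\ge cn^{-1/2}A\,(m\delta^{1-p/2})^{1/p}.$$
In view of (3.2), it remains to show that every $f$ in the family satisfies
$$M\le Cm\delta^{1-p/2}\times\begin{cases}1,&p<2,\\ \ln A,&p=2,\\ A^\varkappa,&p>2.\end{cases}\tag{5.1}$$

### *5.2. Verification of (5.1).*

Write $u=e^{-t}$. We use $m\delta^{1-p/2}\ge1$ and
$$M\le C+C\sum_{t\ge2}u^{-p/2}\mu(E_t),\qquad E_t\subset\{\Delta_t>u^{-1/2}\}.$$

**Case $p<2$.** Let $\phi$ be a step function orthogonal to all polynomials whose degree does not exceed that of the pieces of $\mathcal K$.

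For a single spike, $g_t(x)=g(x)$ if $x$ is farther than $u$ from all jumps. Also, both values vanish if the cell contains neither $x$ nor a break point of $K_t(\cdot-x)$. Hence, for the sum of $m$ spikes, $\mu(g_t\ne g)\le Cm(u\wedge\delta)$. Since $E_t\subset\bigcup_{r\ge t}\{g_r\ne g\}$,
$$M\le C+Cm\sum_re^{pr/2}(e^{-r}\wedge\delta)\le Cm\delta^{1-p/2}.$$

**Case $2\le p\le2k+1$.** Let $\phi$ be a B-spline of degree $k-1$ with simple knots. The kernel reproduces polynomials of this degree, so $\Delta_t$ vanishes at distance more than $u$ from the knots. Thus $\mu(E_t)\le Cu$.

Taylor's formula gives $\Delta_t\le CA\delta^{-1/2}(u/\delta)^{k-1}$. Therefore $E_t$ is empty for $u\le u_0:=c\delta A^{-2/(2k-1)}$. For $p>2$ we obtain
$$M\le Cu_0^{1-p/2}\le C\delta^{1-p/2}A^{\frac{p-2}{2k-1}}.$$

For $p=2$, the levels with $u_0<u<A^2\delta$ contribute at most $C\ln A$. At distance $y>0$ from the cell we have $\Delta_t\le CA\sqrt\delta/y$, so that $\mu(E_t)\le\delta+CA\sqrt{\delta u}$. The levels with $u\ge A^2\delta$ therefore contribute at most $C$.

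**Case $p>2k+1$.** Let $\phi$ be infinitely differentiable. Then $\mu(E_t)\le\delta+2u$ and $\Delta_t\le CA\delta^{-1/2}(u/\delta)^k$. Hence $E_t$ is empty for $u\le c\delta A^{-2/(2k+1)}$, and
$$M\le C\delta^{1-p/2}A^{\frac p{2k+1}}.$$
This proves (5.1) and Theorem 3. ∎
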